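# Adaptive trust region methods without sufficient decrease: almost sure convergence under a small random perturbation of the radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Zhang and Shen left open whether their adaptive trust region methods converge when every step that does not increase the objective is accepted. They need not. We prove that multiplying the initial radius by a uniform random factor in $[1-\omega,1]$, with $\omega>0$ arbitrarily small, makes the gradients vanish almost surely. The expected number of iterations with gradient norm at least $\varepsilon$ is $O(\varepsilon^{-2})$. This holds for every $C^2$ function with a bounded level set, provided that the initial radius does not exceed the length of the quasi-Newton step and the model matrices are bounded, uniformly positive definite and generated by Lipschitz update rules, such as safeguarded BFGS. The price can be exponential in the dimension $n$. For the identity model matrix, under a scale-invariant Lipschitz condition on the Hessian, and for $n\ge5$ and $\omega\le\min\{1/64,1/n\}$, the worst-case expected number of iterations is $\omega^{-\Theta(n)}\varepsilon^{-2}$.

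**Keywords.** Adaptive trust region method, simple decrease, global convergence, smoothed complexity.

## 1. Introduction

Convergence proofs for descent methods usually rest on a sufficient decrease test, such as the Armijo condition or the ratio test of a trust region method. This paper studies what happens when the test is replaced by a plain comparison of two function values.

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$
We use the following notation:

- $x_k$ is the current iterate, $f_k=f(x_k)$, $g_k=g(x_k)=\nabla f(x_k)$ and $f^*=\inf f$;
- $d_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$;
- $B_k$ is the symmetric model matrix;
- $\|\cdot\|$ is the Euclidean or operator norm, and $|E|$ is the Lebesgue measure of $E$.

A trial step solves
$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta, \tag{2}$$
and is accepted if $f_k-f(x_k+d)\ge-\eta\,m_k(d)$. Following Zhang, Zhang and Liao [15], Shi, Zhang and Shen [10] compute the radius afresh at each iterate. For positive definite $B_k$ they try
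$$\Delta=c^p\,\frac{-g_k^Tq_k}{q_k^TB_kq_k}\,\|q_k\|,\qquad p=0,1,2,\dots, \tag{3}$$
where $0<c<1$ and
$$-g_k^Tq_k\ge\tau\|g_k\|\,\|q_k\|,\qquad q_k\ne0,\quad 0<\tau\le1. \tag{4}$$
Their main instances are TRS ($q_k=-g_k$), TRN ($q_k=-B_k^{-1}g_k$) and TRI ($B_k=I$, $q_k=-g_k$). They prove convergence for $\eta>0$ and leave the case $\eta=0$ open [10, Section 5].

For classical radius updates, $\eta=0$ gives $\liminf\|g_k\|=0$ (Powell [7]), but the gradients need not tend to zero (Yuan [14]). Rieussec and Bastin [9] extend the positive result to a large class of updates. These arguments need the radius to contract whenever the ratio of actual to predicted reduction is below a positive threshold, so a sufficient decrease test is still present in the radius update. Rule (3) has no such mechanism. Indeed, backtracking with simple decrease is known to be unsafe [3, Section 1.2], and in Section 5 we give nonconvergent runs of (3) with identity, Hessian and BFGS matrices.

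Our main result is that an arbitrarily small amount of noise in one scalar removes this failure on every objective. We multiply the initial radius by a random $\theta_k\in[1-\omega,1]$ and keep $\eta=0$.

1. If the level set is bounded, the initial radius is at most $\|B_k^{-1}g_k\|$, and the $B_k$ are bounded, uniformly positive definite and generated by Lipschitz rules, then $\mathbb E\sum_k\|g_k\|^2\le C(f_0-f^*)$ (Theorem 3.3).
2. For TRI, on a scale-invariant class of functions with Lipschitz Hessians and constant $K$, one can take $C=(nK/\omega)^{O(n)}$ (Theorem 4.1).
3. For TRI with $n\ge5$ and $\omega\le1/64$, no choice of factors in $[1-\omega,1]$ gives a constant below $(4\omega)^{-(n-2)/2}/60$ on this class, once $K$ exceeds an absolute constant (Theorem 4.2).

With $\eta>0$ the constant for TRI does not depend on $n$. Thus, once the radius is slightly noisy, the sufficient decrease test is not needed for convergence, but it is needed for a dimension-free bound.

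The first result would be easy if $\theta_k$ could be close to zero, since a short step always gives sufficient decrease. In our setting, every possible value of $\theta_k$ may give no decrease at all, for several iterations in a row. The proof shows that each such iteration adds one dimension to the set of reachable points, whereas a regular level set has only $n-1$ dimensions.

This rank argument is in the spirit of accessibility proofs in control theory [6]. Simple decrease is known to suffice in pattern search, where the iterates lie on a lattice [13], and in random search with sufficiently spread samples [11]. Random multiples of the Cauchy step, drawn from $(0,2)$, were used on quadratics by Raydan and Svaiter [8]. Our bounds are smoothed bounds in the sense of Spielman and Teng [12]. Cortild and Cartis [4] develop smoothed analysis for continuous optimization by perturbing the objective; here the objective is arbitrary and stays fixed.

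Section 2 states the algorithm and its basic properties. Section 3 proves global convergence, and Section 4 treats the convergence rate. Section 5 gives counterexamples, and Section 6 concludes.

## 2. The perturbed algorithm and some properties

We make the following assumptions.

**(H1)** $f$ is twice continuously differentiable on $\mathbb R^n$, and $\mathcal L=\{x: f(x)\le f_0\}$ is bounded.

**(H2)** There is $M\ge1$ with $M^{-1}I\preceq B_k\preceq MI$ for all $k$.

**(H3)** There are a subset $\mathcal W$ of a Euclidean space, a Lipschitz map $\mathcal B$ from $\mathcal W$ to the matrices allowed in (H2), and $\mathcal W$-valued maps $U_1,\dots,U_J$, each Lipschitz on its domain, such that
$$B_k=\mathcal B(W_k),\qquad W_{k+1}=U_{i_k}\Big(W_k,\frac{d_k}{\|d_k\|},\frac{y_k}{\|d_k\|},x_{k+1}\Big). \tag{5}$$
The index $i_k$ may be selected by any test, continuous or not.

**Remark 2.1.** Let $\Gamma=\max_{\mathcal L}\|g\|$. Let $\Omega$ be a compact convex set containing all points within distance $M\Gamma$ of $\mathcal L$, and let $L\ge1$ be a Lipschitz constant of $g$ on $\Omega$. Put $\Lambda=1+LM$. Taylor's inequality at $x_0-g_0/L$ gives $\|g_0\|^2\le2L(f_0-f^*)$.

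**Remark 2.2.** Assumption (H3) holds for a constant matrix and for a Lipschitz function of $x_k$ satisfying (H2). It also holds for the BFGS update
$$B_+=B-\frac{Bdd^TB}{d^TBd}+\frac{yy^T}{d^Ty},$$
skipped whenever $d^Ty\le0$ or $B_+$ would violate (H2). To see this, take $W_k=B_k$ and normalize $\|d\|=1$. When the update is applied, $y=B_+d$, so $d^Ty\ge1/M$ and $\|y\|\le M$. The formula is smooth near the compact set defined by these bounds.

**Algorithm (B).**

*Step 0.* Choose $c\in(0,1)$, $\tau\in(0,1]$, $\omega\in(0,1/2]$, $x_0$ and $W_0$. Set $k:=0$.

*Step 1.* If $g_k=0$, stop. Choose $q_k$ satisfying (4) and put
$$\alpha_k=\min\Big\{\frac{-g_k^Tq_k}{q_k^TB_kq_k}\|q_k\|,\ \|B_k^{-1}g_k\|\Big\}.$$
Draw $\theta_k$ uniformly from $[1-\omega,1]$, independently of the past. Set $p:=0$.

*Step 2.* Solve (2) with $\Delta=c^p\theta_k\alpha_k$ to obtain $d$. If $f(x_k+d)>f_k$, set $p:=p+1$ and repeat Step 2.

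*Step 3.* Set $x_{k+1}=x_k+d$, update $W_k$ by (5), set $k:=k+1$ and go to Step 1.

We also allow the perturbation to be *omitted*, by taking $\theta_k=1$ without a draw, whenever
$$k\ge1\quad\text{and}\quad\|g_k\|\le\tfrac12\min_{i<k}\|g_i\|. \tag{6}$$
All choices are measurable functions of the past, and $\mathcal F_k$ denotes the information available just before $\theta_k$ is drawn. After termination we keep $x_k$ fixed. Nothing below changes if Step 2 also rejects ties.

For TRS, TRN and TRI, the first term in $\alpha_k$ is at most the second. For TRS this follows from $\|g\|^4\le(g^TBg)(g^TB^{-1}g)$. So in these cases Algorithm (B) is the method of [10] with $\eta=0$ and the additional factor $\theta_k$.

For positive definite $B$ and $t\in[0,1]$, define
$$D(t;B,g)=-t\,\big(tB+(1-t)I\big)^{-1}g.$$
For $t>0$ this is $-(B+\sigma I)^{-1}g$ with $\sigma=1/t-1$. Note that
$$D(0;B,g)=0,\qquad\partial_tD(0;B,g)=-g. \tag{7}$$

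**Lemma 2.3.** *Assume (H1) and (H2), and put*
$$t_*=\frac1M\min\Big\{\frac{\tau}{2M},\frac{c}{L+M}\Big\},\qquad K_1=\frac M{t_*}\Big(1+\frac{\log2}{\log(1/c)}\Big).$$

*(i) The number of trials in an iteration is bounded uniformly in $k$, and $d_k=D(t_k;B_k,g_k)$ for a unique $t_k\in[t_*,1]$.*

*(ii) $\|g_{k+1}\|\le\Lambda\|g_k\|$.*

*(iii) At a perturbed iteration, the law of $t_k$ given $\mathcal F_k$ has a density bounded by $K_1/\omega$.*

*Proof.* Write $D(t)=D(t;B_k,g_k)$. Diagonalizing $B_k$ gives, for $0<t\le1$,
$$\frac tM\|g_k\|\le\|D(t)\|\le Mt\|g_k\|,\qquad0<\frac{d}{dt}\log\|D(t)\|\le\frac Mt. \tag{8}$$
Every trial radius is at most $\|B_k^{-1}g_k\|=\|D(1)\|$. By the optimality conditions for (2), its solution is $D(t)$ for the unique $t$ with $\|D(t)\|=\Delta$. All trial points lie in $\Omega$.

Comparison with the step $-\Delta g_k/\|g_k\|$ gives $g_k^Td\le m_k(d)\le-\Delta\|g_k\|+M\Delta^2/2$. Hence
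$$f(x_k+d)-f_k\le-\Delta\|g_k\|+\tfrac12(L+M)\Delta^2,$$
which is negative for $\Delta\le\|g_k\|/(L+M)$. Together with $\tau\|g_k\|/M\le\alpha_k\le M\|g_k\|$, $\theta_k\ge1/2$ and (8), this proves (i). Part (ii) follows from $\|d_k\|\le M\|g_k\|$.

For fixed $p$, the variable $\log(c^p\theta_k\alpha_k)$ has conditional density at most $1/\omega$, on an interval of length at most $\log 2$. A point belongs to at most $1+\log2/\log(1/c)$ of these intervals. Summing over $p$ bounds the density of $\log\|d_k\|$, however the accepted $p$ depends on $\theta_k$. Now (8) and $t_k\ge t_*$ give (iii). ∎

## 3. Global convergence

We first show that $n$ consecutive steps can stay close to one level set only for a small set of step parameters. For $s=(s_0,\dots,s_{n-1})$, write $s^j=(s_0,\dots,s_{j-1})$.

An *$(N,\delta)$-flat system* consists of a set $E\subset[0,1]^n$, vector-valued maps $X_j,G_j$ $(0\le j\le n)$ and symmetric-matrix-valued maps $Q_j$ $(0\le j<n)$ on $E$, with the following properties.

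- **(a)** $X_j,G_j,Q_j$ depend only on $s^j$, are $N$-Lipschitz in $s^j$, and are bounded in norm by $N$.
- **(b)** $\|G_j\|\ge1/N$ and $Q_j\succeq I/N$.
- **(c)** $X_{j+1}=X_j+D(s_j;Q_j,G_j)$.
- **(d)** $|G_j(s)^T(X_j(s')-X_j(s))|\le\delta+N\|s'-s\|^2$ for all $s,s'\in E$.

**Lemma 3.1.** *For all $n$, $N\ge1$ and $\mu>0$ there is $\delta>0$ such that $|\overline E|\le\mu$ for every $(N,\delta)$-flat system.*

*Proof.* Suppose not. Then there are $(N,\delta_\nu)$-flat systems with $\delta_\nu\to0$ and $|\overline{E_\nu}|>\mu$. The maps extend to the closures, so we may assume that each $E_\nu$ is compact. The joint graphs of the maps lie in a fixed compact set, and a subsequence converges in the Hausdorff metric. Conditions (a)–(d) pass to the limit, and (a) shows that the limit is a graph. We obtain an $(N,0)$-flat system on a compact set $E$. Every neighborhood of $E$ eventually contains the sets of this subsequence, so $|E|\ge\mu$.

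Extend $X_j,G_j,Q_j$ to Lipschitz functions of $s^j\in\mathbb R^j$. Let $E^*$ be the set of density points of $E$ at which all the extensions are differentiable. By the theorems of Lebesgue and Rademacher, $|E^*|=|E|$. If a function is differentiable at $s\in E^*$ and is $O(\|s'-s\|^2)$ for $s'\in E$, then its derivative at $s$ is zero. We may therefore differentiate (c) and (d) on $E^*$.

Let $Y_j=\partial X_j/\partial s^j$, an $n\times j$ matrix. On $E^*$ we obtain
$$G_j^TY_j=0,\qquad Y_{j+1}=Z_j(s_j), \tag{9}$$
where
$$Z_j(t)=\Big[\,Y_j+\frac{\partial}{\partial s^j}D\big(t;Q_j(s^j),G_j(s^j)\big),\ \ \partial_tD(t;Q_j,G_j)\Big].$$
The function $Z_j$ is determined by $s^j$. Its entries are rational in $t$ and have no poles in $[0,1]$. By (7),
$$Z_j(0)=[\,Y_j,\ -G_j\,].$$

Suppose that $Y_j$ has rank $j$. Since $G_j$ is nonzero and orthogonal to the columns of $Y_j$, the matrix $Z_j(0)$ has rank $j+1$. One of its maximal minors is then a nonzero rational function of $t$. Hence $Z_j(t)$ has rank $j+1$ for all but finitely many $t$.

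By Fubini's theorem and induction from $j=0$, the matrix $Y_n$ has rank $n$ almost everywhere on $E^*$. This contradicts $G_n^TY_n=0$ and $G_n\ne0$. ∎

The value $t=0$ is never used by the algorithm. It enters only through rationality, and this is why the width $\omega$ can be arbitrarily small.

Put $\gamma=\Lambda^{-n}/2$. Let $\mathcal A_k(\delta)$ be the event that $g_k\ne0$, that iterations $k,\dots,k+n-1$ are all perturbed, and that
$$\|g_{k+j}\|\ge\gamma\|g_k\|\quad(0\le j\le n),\qquad f_k-f_{k+n}\le\delta\|g_k\|^2.$$

**Lemma 3.2.** *Assume (H1) and (H2). If $\mathbb P(\mathcal A_k(\delta)\mid\mathcal F_k)\le\Lambda^{-2n}/4$ for all $k$, then*
$$\mathbb E\sum_{k\ge0}\|g_k\|^2\le n\Lambda^{4n}\,(6L+2/\delta)\,(f_0-f^*).$$

*Proof.* Put $a_k=\|g_k\|^2$. Let $b_k$ be the sum of $a_j$ over those $j\in[k,k+n)$ at which the perturbation is omitted. We claim that
$$a_{k+n}\le\tfrac14a_k+\Lambda^{2n}\Big(a_k\mathbf 1_{\mathcal A_k(\delta)}+b_k+\frac{f_k-f_{k+n}}\delta\Big). \tag{10}$$
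This follows from Lemma 2.3(ii). If some $\|g_{k+j}\|<\gamma\|g_k\|$, then $a_{k+n}\le a_k/4$. If a perturbation is omitted, then $a_{k+n}\le\Lambda^{2n}b_k$. In the remaining cases we use $a_{k+n}\le\Lambda^{2n}a_k$, and either $\mathcal A_k(\delta)$ occurs or $a_k\le(f_k-f_{k+n})/\delta$.

By (6), $\sum_ib_{in}\le a_0/3$. Taking expectations in (10) and summing, every partial sum $S$ of $\sum_i\mathbb E\,a_{in}$ satisfies
$$S\le a_0+\tfrac12S+\Lambda^{2n}\big(a_0/3+(f_0-f^*)/\delta\big).$$
Finally, $\sum_ka_k\le n\Lambda^{2n}\sum_ia_{in}$ and $a_0\le2L(f_0-f^*)$. ∎

**Theorem 3.3.** *Assume (H1)–(H3). For every $\omega\in(0,1/2]$, Algorithm (B) satisfies*
$$\mathbb E\sum_{k\ge0}\|g_k\|^2\le C\,(f_0-f^*), \tag{11}$$
*where $C$ depends only on $n,\omega,c,\tau,L,M,\Gamma,J$ and the Lipschitz constants in (H3). In particular, $g_k\to0$ almost surely, and the expected number of indices $k$ with $\|g_k\|\ge\varepsilon$ is at most $C(f_0-f^*)\varepsilon^{-2}$.*

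*Proof.* Condition on $\mathcal F_k$, with $g_k\ne0$. Fix a word $w=(w_0,\dots,w_{n-2})$ in $\{1,\dots,J\}$. For $s\in[t_*,1]^n$, start from $(\bar x_0,\bar W_0)=(x_k,W_k)$ and define
$$Q_j=\mathcal B(\bar W_j),\qquad\bar x_{j+1}=\bar x_j+D\big(s_j;Q_j,g(\bar x_j)\big),$$
computing $\bar W_{j+1}$ from (5) with the map $U_{w_j}$. Rescale by setting
$$X_j=\frac{\bar x_j-x_k}{\|g_k\|},\qquad G_j=\frac{g(\bar x_j)}{\|g_k\|},\qquad F_j=\frac{f(\bar x_j)-f_k}{\|g_k\|^2}. \tag{12}$$
Let $E_w$ be the set of $s$ for which this recursion is defined and
$$\|G_j\|\ge\gamma,\qquad-\delta\le F_j\le0\qquad(0\le j\le n).$$
On $E_w$, all the points $\bar x_j$ lie in $\mathcal L$.

We check that these data form an $(N,\delta)$-flat system, with $N$ depending only on the parameters in the statement. Property (c) holds because $D$ is linear in $g$. On $E_w$, (8) gives
$$\gamma\le\|G_j\|\le\Lambda^n,\qquad t_*\gamma/M\le\|X_{j+1}-X_j\|\le M\Lambda^n.$$
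These inequalities and (H2) give (b) and the bounds in (a).

The Lipschitz bounds follow by induction on $j$. The vector $G_j$ is an $L$-Lipschitz function of $X_j$, and $D$ is Lipschitz on the relevant compact set. The last three arguments in (5) are
$$\frac{X_{j+1}-X_j}{\|X_{j+1}-X_j\|},\qquad\frac{G_{j+1}-G_j}{\|X_{j+1}-X_j\|},\qquad x_k+\|g_k\|X_{j+1}.$$
Their denominators are bounded below, and $\|g_k\|\le\Gamma$. So they are Lipschitz in $s^{j+1}$, and by (H3) so are $\bar W_{j+1}$ and $Q_{j+1}$.

Property (d) follows from $|F_j(s')-F_j(s)|\le\delta$ and Taylor's inequality
$$\big|F_j(s')-F_j(s)-G_j(s)^T(X_j(s')-X_j(s))\big|\le\tfrac L2\|X_j(s')-X_j(s)\|^2.$$

On $\mathcal A_k(\delta)$, the vector $(t_k,\dots,t_{k+n-1})$ belongs to $E_w$ for the word actually used. Applying Lemma 2.3(iii) successively to its $n$ coordinates gives
$$\mathbb P(\mathcal A_k(\delta)\mid\mathcal F_k)\le(K_1/\omega)^n\sum_w|\overline{E_w}|.$$
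Take $\delta$ from Lemma 3.1 with $\mu=\frac14\big(\omega/(JK_1\Lambda^2)\big)^n$. It depends neither on $k$ nor on the past. Lemma 3.2 now gives (11). ∎

**Corollary 3.4.** *Assume (H1). Run Algorithm (B) with $B_0\succ0$ and the BFGS update, skipped only when $d_k^Ty_k\le0$. Almost surely, either $\sup_k(\|B_k\|+\|B_k^{-1}\|)=\infty$ or $\sum_k\|g_k\|^2<\infty$.*

*Proof.* For each integer $M\ge\max\{\|B_0\|,\|B_0^{-1}\|\}$, run the safeguarded method of Remark 2.2 with the same random numbers. The two runs coincide on the event that the original matrices satisfy (H2) with this $M$. Apply Theorem 3.3 and take the union over $M$. ∎

**Remark 3.5.** Theorem 3.3 also holds for the line search $d_k=-c^p\theta_kB_k^{-1}g_k$ with simple decrease. Take $D(t;B,g)=-tB^{-1}g$. Then (8) holds and every $t\le1/(LM^3)$ is accepted, so Lemma 2.3 holds with another $t_*$. In Lemma 3.1 the last column of $Z_j(0)$ becomes $-Q_j^{-1}G_j$. It is not orthogonal to $G_j$, so it lies outside the range of $Y_j$, and the rest of the proof is unchanged.

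## 4. Convergence rate

The constant in Theorem 3.3 comes from compactness. We now estimate it from both sides for TRI, where $\tau=M=1$ and $d_k=-t_kg_k$ with $t_k=c^p\theta_k$.

For $K\ge\max\{1/c,1/(1-c)\}$, let $\mathcal C_n(K)$ be the class of pairs $(f,x_0)$ that satisfy (H1) and, for some $L_2$ and all $x,x'\in\mathbb R^n$,
$$\|\nabla^2f(x)\|\le K,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le L_2\|x-x'\|,\qquad L_2\Gamma\le K.$$
Both the class and the method are invariant under the scaling $f\mapsto\varepsilon^2f(\cdot/\varepsilon)$, $x_0\mapsto\varepsilon x_0$.

**Theorem 4.1.** *There is an absolute constant $A$ such that, on $\mathcal C_n(K)$, Algorithm (B) with $B_k=I$ and $q_k=-g_k$ satisfies (11) with $C=(nK/\omega)^{An}$.*

*Proof.* Here $K\ge2$, and we may take $L=K$ and $\Lambda=1+K$. Then $K_1\le\Lambda^3$.

Condition on $\mathcal F_k$ and use the scaling (12). The rescaled function has a $K$-Lipschitz Hessian of norm at most $K$, and $\|G_0\|=1$. The recursion $X_{j+1}=X_j-s_jG_j$ is now defined on all of $[0,1]^n$. For $0<\delta\le1$, let
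$$E=\{s\in[0,1]^n:\ |F_j|\le\delta,\ \|G_j\|\ge\gamma\ \text{ for }0\le j\le n\}.$$
We shall prove that, for an absolute constant $A_1$,
$$|E|\le(nK)^{A_1n}\,\delta^{1/18}. \tag{13}$$
Since $\mathbb P(\mathcal A_k(\delta)\mid\mathcal F_k)\le(\Lambda^3/\omega)^n|E|$, Lemma 3.2 then applies with $\delta=(\omega/(nK))^{O(n)}$ and proves the theorem.

*Small values give small derivatives.* Let $H_j$ be the rescaled Hessian at $X_j$, and put $T_j=I-s_jH_j$. Then $\|G_j\|\le\Lambda^j$ and
$$\frac{\partial X_j}{\partial s_i}=-T_{j-1}\cdots T_{i+1}G_i\qquad(i<j).$$
Each gradient step is a map whose derivative is bounded by $\Lambda$ and is $K$-Lipschitz. A composition of $l$ such maps has a $\Lambda^{2l}$-Lipschitz derivative. Hence $\partial X_j/\partial s_i$ is bounded by $\Lambda^n$ and is $\Lambda^{2n}$-Lipschitz in $s_i$. It follows that $\partial F_j/\partial s_i=G_j^T\partial X_j/\partial s_i$ is $S$-Lipschitz in $s_i$, with $S=\Lambda^{4n}$.

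Put $\xi=\delta^{1/3}$, and fix all coordinates except $s_i$. Divide $[0,1]$ into at most $3S/\xi$ intervals of length at most $\xi/(2S)$. If $|\partial F_j/\partial s_i|>\xi$ somewhere in one of these intervals, it is at least $\xi/2$ throughout. In that interval, the set where $|F_j|\le\delta$ has length at most $4\delta/\xi$. Therefore the set
$$E'=\{s\in E:\ |\partial F_j/\partial s_i|\le\xi\ \text{ for all }i<j\le n\}$$
satisfies
$$|E\setminus E'|\le12n^2S\xi. \tag{14}$$

*Growth of rank.* On $E'$, put $u_j=G_j/\|G_j\|$, and define
$$V_1=[u_0],\qquad V_{j+1}=[T_jV_j,\ u_j].$$
The columns of $V_j$ are $-\|G_i\|^{-1}\partial X_j/\partial s_i$ for $i<j$. Thus
$$\|V_j^Tu_j\|\le\zeta:=\sqrt n\,\xi/\gamma^2.$$
Let $\ell_j=\min_{\|a\|=1}\|V_ja\|$. Then $\ell_1=1$ and $\ell_j\le1$ for all $j$. Also $\ell_n\le\zeta$, because $V_n$ is square. Put
$$\kappa_j=\max\big\{1,\ \|T_j^{-1}\|,\ |u_j^TT_j^{-1}u_j|^{-1}\big\},$$
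which is finite for almost every $s_j$.

Choose a unit vector $(a,b)$ such that $z=T_jV_ja+bu_j$ has norm $\ell_{j+1}$. Then
$$T_j^{-1}z=V_ja+bT_j^{-1}u_j.$$
Taking the inner product with $u_j$ gives $|b|\le\kappa_j^2\ell_{j+1}+\kappa_j\zeta$. Taking norms gives $\ell_j\|a\|\le\kappa_j(\ell_{j+1}+|b|)$. Consequently
$$\ell_j\le\ell_j\|a\|+|b|\le3\kappa_j^3(\ell_{j+1}+\zeta).$$
Iterating, we find that almost everywhere on $E'$,
$$1\le n\,3^n\zeta\prod_{j=1}^{n-1}\kappa_j^3. \tag{15}$$

*A fractional moment bound.* Define $\kappa_j$ on the whole cube by the same formula, with $\kappa_j=1$ where $G_j=0$. It depends only on $s_0,\dots,s_j$. We claim that, for fixed $s^j$,
$$\int_0^1\kappa_j^{1/2}\,ds_j\le13n\Lambda. \tag{16}$$
Let $\lambda_i$ be the eigenvalues of $H_j$, and let $\pi_i$ be the squared coordinates of $u_j$ in an orthonormal eigenbasis. Since $\int_0^1|1-t\lambda|^{-1/2}dt\le3$ for every real $\lambda$, the term $\|T_j^{-1}\|$ contributes at most $3n$.

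For the last term we use Kolmogorov's classical argument, as in fractional moment estimates for resolvents [1]. The function
$$\Phi(t)=t\,u_j^T(I-tH_j)^{-1}u_j=\sum_i\frac{\pi_it}{1-t\lambda_i}$$
maps the upper half-plane into itself, and $\operatorname{Im}\Phi(\mathrm i)\ge\Lambda^{-2}$. Hence $\psi=\operatorname{Re}(\mathrm i/\Phi)^{1/2}$ is positive and harmonic there, with $|\Phi|^{-1/2}\le\sqrt2\,\psi$ and $\psi(\mathrm i)\le\Lambda$. The Poisson representation gives $\int_{\mathbb R}\psi(t)(1+t^2)^{-1}dt\le\pi\Lambda$. Therefore
$$\int_0^1|u_j^T(I-tH_j)^{-1}u_j|^{-1/2}dt\le\int_0^1|\Phi(t)|^{-1/2}dt\le2\sqrt2\,\pi\Lambda\le9\Lambda.$$
This proves (16).

Integrate $\prod_j\kappa_j^{1/2}$ successively, starting with the last coordinate. By (15), (16) and Markov's inequality,
$$|E'|\le(13n\Lambda)^n\,(n3^n\zeta)^{1/6}.$$
Together with (14), this proves (13). ∎

The next theorem shows that an exponent proportional to $n$ is necessary. It holds for every sequence of factors, random or not.

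**Theorem 4.2.** *There is an absolute constant $K_0$ with the following property. Let $n\ge5$, $m=\lfloor(n-1)/2\rfloor$, $0<\omega\le1/64$ and $0<\varepsilon\le1$. There is a pair $(f,x_0)$, with $f$ smooth and $f_0-f^*\le3$, that belongs to $\mathcal C_n(K)$ for every admissible $K\ge K_0$. For every sequence $\theta_k\in[1-\omega,1]$, Algorithm (B) with $B_k=I$ and $q_k=-g_k$ satisfies*
$$\|g_k\|\ge\varepsilon\qquad\text{for all }\ 0\le k\le\tfrac1{20}(4\omega)^{-m}\varepsilon^{-2}.$$

*Proof.* The iterates will follow a closed path on a cube. Each pair of steps introduces errors in two coordinates and contracts all the other errors. By the time two coordinates are used again, their errors are exponentially small.

Put $\rho=4\omega$ and $\nu=\rho^m$, so that $\nu\le\rho^2\le\omega/4$. Let $e_0,\dots,e_{2m-1}$ be the standard basis of $\mathbb R^{2m}$, and extend this sequence to all integers by $e_{k+2m}=-e_k$. The points $C_k=e_0+\dots+e_{k-1}$, with $C_0=0$, run periodically through $4m$ distinct vertices of the unit cube.

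For even $k$, write $z=C_k+ve_k+ue_{k+1}+y$ with $y\perp e_k,e_{k+1}$, and define
$$P_k(z)=-v-\tfrac12u\|y\|^2,\qquad P_{k+1}(z)=-u+\tfrac12v\|y\|^2.$$
Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Fix a smooth $\psi\ge0$ that vanishes on $(-\infty,1]$ and is affine and increasing on $[2,\infty)$. Put
$$F(z)=\sum_{k=0}^{4m-1}\chi(\|z-C_k\|)P_k(z)+\psi\big(\|z\|-\sqrt{2m}\big).$$
The supports of the terms have disjoint interiors. Hence $F$ is coercive, $F\ge-1$, and its first three derivatives are bounded in operator norm by an absolute constant. Within distance $1/4$ of $C_k$ we have $F=P_k$.

Consider $z_0=0$ and $z_{k+1}=z_k-\theta_k\nabla F(z_k)$. We claim the following for even $k$:

> For $1\le i\le m$, the component of $z_k-C_k$ in the plane spanned by $e_{k-2i},e_{k-2i+1}$ has norm at most $\rho^i$.

This holds at $k=0$. Suppose it holds at $k$, and let $(v,u,y)$ be the coordinates of $z_k$. Put $Y=\|y\|^2/2$. Then $|u|,|v|\le\nu$, $Y\le\rho^2$ and $\|z_k-C_k\|<1/4$. With $t=\theta_k$, the next point has coordinates
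$$v'=v+t,\qquad u'=u+tY,\qquad y'=(1+tu)y.$$
Thus $|v'-1|\le5\omega/4$, $|u'|\le\omega/2$ and $\|y'\|\le2\rho$, so $\|z_{k+1}-C_{k+1}\|<1/4$. Moreover, $Y'=\|y'\|^2/2$ satisfies $Y'\le2\rho^2$ and $|Y'-Y|\le3\nu\rho^2$.

With $t'=\theta_{k+1}$, the following point has coordinates
$$v''=v'-t'Y',\qquad u''=u'+t',\qquad y''=(1-t'v')(1+tu)y.$$
Here $|v''-1|,|u''-1|\le2\omega$, and the factor multiplying $y$ has modulus at most $\frac94\omega(1+\nu)\le\rho$. This proves the claim at $k+2$.

The same computation gives
$$F(z_k)=-v-uY,\qquad F(z_{k+1})=-u+vY'+t(Y'-Y).$$
The gradient at each of these points has a coordinate equal to $-1$. Consequently, for every $k$,
$$|F(z_k)|\le2\nu,\qquad\|\nabla F(z_k)\|\ge1. \tag{17}$$

We add one variable to make the descent strict. Put $\beta=\sqrt{20\nu}<1$ and $R=\varepsilon^{-2}$, and let
$$h(z,w)=F(z)+\beta\sqrt{1+w^2},\qquad(z_0,w_0)=(0,\ 1+R/\beta).$$
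A gradient step with factor $\theta_k$ reduces $w$ by at most $\beta$, so $w_k\ge1$ for $k\le R/\beta^2$. For these $k$, it reduces the second term of $h$ by at least
$$\theta_k(1-\theta_k/2)\,\beta^2/2>4\nu.$$
By (17), $h$ strictly decreases. Hence each of these first trial steps is accepted, and $\|\nabla h\|\ge1$ at the corresponding iterates. Also,
$$h(z_0,w_0)-\inf h\le1+\beta w_0\le3R.$$

If $n$ is even, add a term $\sqrt{1+x_n^2}$ and start the extra coordinate at zero. Finally, take $f=\varepsilon^2h(\cdot/\varepsilon)$ and scale the starting point by $\varepsilon$. Since $R/\beta^2=\frac1{20}(4\omega)^{-m}\varepsilon^{-2}$, the theorem follows. ∎

**Corollary 4.3.** *Fix $c$ and an admissible $K\ge K_0$. Let $n\ge5$, $\omega\le\min\{1/64,1/n\}$ and $\varepsilon\le1$. For the perturbed TRI method, the supremum of the expected number of iterations before $\|g_k\|<\varepsilon$, over pairs in $\mathcal C_n(K)$ with $f_0-f^*\le3$, is*
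$$\omega^{-\Theta(n)}\,\varepsilon^{-2}.$$

*Proof.* Combine Theorems 4.1 and 4.2, using $n\le1/\omega$ and $4\omega\le\omega^{2/3}$. ∎

By comparison, TRI with $\eta\in(0,1)$ accepts every $t\le\min\{1,2(1-\eta)/K\}$, and each accepted step decreases $f$ by at least $\eta t_k\|g_k\|^2/2$. Its bound on the same class is independent of $n$.

Finally, option (6) preserves fast local convergence.

**Proposition 4.4.** *Let $f$ be strongly convex with a locally Lipschitz Hessian. Take $B_k=\nabla^2f(x_k)$, $q_k=-B_k^{-1}g_k$ and $\omega<1/2$, and omit the perturbation whenever (6) holds. Almost surely, Algorithm (B) terminates or converges quadratically to the minimizer.*

*Proof.* Assumptions (H1)–(H3) hold, and (4) holds with $\tau=M^{-2}$. So $g_k\to0$ almost surely. The first trial step $d=-(B_k+\sigma I)^{-1}g_k$ predicts a reduction of at least $\|d\|^2/(2M)$, with an error $O(\|d\|^3)$. It is therefore accepted for large $k$.

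The reverse Minkowski inequality with exponent $-2$, applied in an eigenbasis of $B_k$, gives
$$\frac{\|g_k\|}{\|d\|}\ge\frac{\|g_k\|}{\|B_k^{-1}g_k\|}+\sigma.$$
Since $\|d\|=\theta_k\|B_k^{-1}g_k\|$, this says $\sigma\|d\|\le(1-\theta_k)\|g_k\|$. Thus $g_{k+1}=-\sigma d+O(\|g_k\|^2)$ has norm at most $\|g_k\|/2$ for all large $k$. It follows that (6) eventually holds at every iteration, and from then on the method is Newton's method. ∎

## 5. Counterexamples

Without the perturbation, the question in [10] has a negative answer. In one dimension, every $q_k$ gives the first trial step $-g_k/B_k$.

**Proposition 5.1.** *Let $\theta_k\equiv1$. For each of the choices $B_k=1$, $B_k=f''(x_k)$ and BFGS, there is a smooth coercive function on $\mathbb R$ and a run satisfying (H1)–(H3) in which $f_k$ strictly decreases but $\inf_k|g_k|>0$.*

*Proof.* For $B_k=1$, take
$$\varphi(x)=\tfrac12x^2+2\sqrt{1+x^2}. \tag{18}$$
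The iteration is $x_{k+1}=-2x_k/\sqrt{1+x_k^2}$. If $|x_0|>\sqrt3$, then $|x_k|$ strictly decreases to $\sqrt3$.

For exact Hessians, take $f(x)=\sqrt{1+x^2}+x^2/10$. The Newton step gives $|x_{k+1}|=\phi(|x_k|)$, where
$$\phi(x)=\frac{x^3}{1+(1+x^2)^{3/2}/5}.$$
On $(0,\infty)$ this function is increasing and less than $5$, and $\phi(2)>2$. If $|x_0|\ge5$, then $|x_k|$ strictly decreases to the largest fixed point of $\phi$. In both examples the objective is even and increasing in $|x|$, so all first trials are accepted.

For BFGS we prescribe the iterates first and construct $f$ afterwards, as is usual in such examples [5]. In one dimension BFGS is the secant method, characterized by
$$\frac{g_k}{g_{k-1}}=\varrho_k:=\frac{x_k-x_{k+1}}{x_{k-1}-x_{k+1}}. \tag{19}$$
With $a=2+\sqrt5$, relation (19) is satisfied by the points and gradients of period four
$$(\xi_k)=(a,1,-a,-1),\qquad(\gamma_k)=(2a,\,a+1,\,-2a,\,-a-1).$$
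For small $h>0$, put
$$h_k=2^{-k}h,\qquad x_k=\xi_k+\frac{h_k}{\gamma_k},\qquad g_k=\gamma_k\prod_{j>k}\frac{\gamma_j}{\gamma_{j-1}\varrho_j}.$$
The factors are $1+O(h_j)$, so the product converges and (19) holds. Moreover, $g_k=\phi_{k\bmod4}(h_k)$, where $\phi_i$ is analytic near zero and $\phi_i(0)=\gamma_i$.

Near $\xi_i$, define $f$ by $f(\xi_i)=0$ and $f'(x)=\phi_i(\gamma_i(x-\xi_i))$. Extend it smoothly and coercively. Then $f'(x_k)=g_k$, and $f_k=h_k+O(h_k^2)$ strictly decreases if $h$ is small. The secant matrices are $B_k=g_k/(x_k-x_{k+1})$, which also defines $B_0$. They are uniformly close to the positive numbers $\gamma_k/(\xi_k-\xi_{k+1})$. ∎

**Example 5.2.** Positive definiteness cannot be dropped from Theorem 3.3. On $\mathbb R^2$, take $f(u,v)=\varphi(u)+\psi(v)$, where $\varphi$ is given by (18) and $\psi$ is smooth, coercive and zero on $[-10,10]$. Use $B_k=\operatorname{diag}(1/2,-1/2)$ and $q_k=-g_k$, starting from $(2,0)$.

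While $|v|\le10$, the first radius is $2\theta_k|\varphi'(u)|$. For every $\theta_k\in[1/2,1]$, the solutions of (2) are
$$d=\Big(-\varphi'(u),\ \pm\sqrt{4\theta_k^2-1}\,|\varphi'(u)|\Big).$$
Choose the sign so that $vd_2\le0$. Since $|\varphi'(u)|<4$ for $|u|\le2$, we always have $|v|<7$. The first coordinate follows the nonconvergent sequence of Proposition 5.1, whatever the factors are.

## 6. Conclusions and future research

Adaptive trust region methods can fail with $\eta=0$, even on a strongly convex function with exact Hessians. Under (H1)–(H3), an arbitrarily small random perturbation of the initial radius in Algorithm (B) restores almost sure convergence and the order $\varepsilon^{-2}$. For the identity model, on the class $\mathcal C_n(K)$ and for small $\omega$, the cost of omitting the sufficient decrease test is a factor $\omega^{-\Theta(n)}$.

Three questions remain. The constant in Theorem 3.3 is not explicit, and we do not know its dependence on $n$ for Hessian or BFGS models. For fixed $\omega$, our bounds for TRI leave a gap between $e^{\Omega(n)}$ and $e^{O(n\log n)}$. Finally, we do not know whether (H3) can be removed, so that $B_k$ may be any function of the past satisfying (H2).
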